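# Effects of depth and ℓ₂-regularization on the topology of global minima of arbitrarily wide ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode connectivity is usually attributed to overparameterization. For ReLU networks with weight decay this is a theorem at depth two, where enough neurons connect all global minima. We show that it fails at every larger depth. On an open set of univariate datasets, the global minima at depth $L$ have at least $L-1$ components, separated by a barrier that is bounded below uniformly in the width. On another open set they retract onto a sphere of dimension $L-3$. We then prove a universality theorem for depth three, two inputs and one output: every compact semialgebraic set is, up to homeomorphism, a retract of the global minima of one dataset at all large widths. Its homology is exactly what survives the addition of neurons. Consequently, even with unlimited width, exact training is $\exists\mathbb R$-hard and deciding mode connectivity is PSPACE-hard.

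## 1 Introduction

Independently trained networks can often be joined by paths of low loss [8, 10]. For two-layer ReLU networks with weight decay, sufficient width removes spurious valleys [21] and connects the global minima [14]. For deep networks, connectivity theorems concern the unregularized loss [15, 19]. To our knowledge it has remained open whether width also connects the global minima of deep, fully connected ReLU networks with weight decay.

We answer this question negatively at every depth $L\ge3$. Three data points on a line suffice, and the failure persists under perturbations of the data and of the weight decay coefficient. We then determine which homology can survive overparameterization. Already at depth three, that of any finite simplicial complex can. Related work is discussed in Appendix A, and all proofs are in Appendix B.

**Problem Setting.** A network of depth $L$ and width $m$ is given by
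$$h_0(x)=x\in\mathbb R^d,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\in\mathbb R^m\quad(1\le \ell<L),\qquad f_\theta=h_L=W_Lh_{L-1}+b_L\in\mathbb R,$$
where $\sigma$ is the ReLU. For inputs $X=(x_i)_{i=1}^n$, labels $Y=(y_i)_{i=1}^n$ and $\beta>0$, we minimize
$$\mathcal L(\theta)=\frac12\|f_\theta(X)-Y\|^2+\frac\beta2\sum_{\ell=1}^L\|W_\ell\|_F^2 .$$
As in [20], biases are not penalized. We write $\Theta^*(m)$ for the set of global minimizers and $P(\theta)=\prod_\ell\|W_\ell\|_F$. *Padding* a network means adding neurons whose parameters are all zero. We call a space $S$ a *retract* of $\Theta^*(m)$ if some continuous map $\Theta^*(m)\to S$ has a continuous right inverse.

For $d=1$ we take $x_1<\dots<x_n$ and write $s_i=(y_{i+1}-y_i)/(x_{i+1}-x_i)$.

## 2 Effects of depth on the set of global minima

### 2.1 Separation of global minima at every width

At depth two, we can place two networks side by side, scale their neurons by $\sqrt{1-\xi}$ and $\sqrt\xi$, and average the output biases. This averages both the outputs and the penalties, so doubling the width removes every barrier. Theorem 1 shows that no width does so at larger depth.

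**Theorem 1.** *Let $L\ge3$, $d=1$ and $n\ge3$. Suppose $s_1<\dots<s_{n-1}$ and $s_1<0<s_{n-1}$. Put $\nu_0=s_{n-1}-s_1$ and $\kappa=\min(-s_1,s_{n-1})/\nu_0$. There is $\beta_0>0$ such that, for all $\beta\in(0,\beta_0)$ and all $m\ge n-1$, there are $\theta^{(1)},\dots,\theta^{(L-1)}\in\Theta^*(m)$ with the following property. Every continuous path between two of them contains a point $\theta$ with*
$$\mathcal L(\theta)\ge\min\mathcal L+\tfrac15\,\beta\,\kappa^2\nu_0^{2/L}.$$
*In particular, $\Theta^*(m)$ has at least $L-1$ path components.*

The network $\theta^{(k)}$ folds the input line at layer $k$. All positions of the fold cost the same, but moving it from one layer to another costs more. Since $\min\mathcal L\sim\beta L\nu_0^{2/L}/2$ as $\beta\to0$, the barrier is at least a fixed fraction of the optimal loss.

### 2.2 Topology that survives overparameterization

#### 2.2.1 Spheres

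Monotone data can produce higher-dimensional holes, again on an open set of datasets.

**Theorem 2.** *Let $L\ge3$, $d=1$ and $n=4$. Suppose $s_1,s_2,s_3>0$ and*
$$(s_1/s_2)^{1/(L-1)}+(s_3/s_2)^{1/(L-1)}<1 .$$
*There is $\beta_0>0$ such that, for all $\beta\in(0,\beta_0)$ and all $m\ge2$, the sphere $\mathbb S^{L-3}$ is a retract of $\Theta^*(m)$.*

These data must be flattened on both sides of the steep middle interval. Each layer divides its weight between the two sides, and the sphere records how the layers share this work.

#### 2.2.2 Universality

With two inputs, the predictions of the global minimizers on unseen points can trace out any set defined by non-strict polynomial inequalities in a cube.

**Theorem 3.** *Let $L=3$, $d=2$ and $\beta>0$. Let $S\subset[0,1]^k$ be a nonempty set defined by finitely many non-strict polynomial inequalities. There are a dataset, a width $m_0$, test inputs $x'_1,\dots,x'_k$ and an affine bijection $\mathcal A$ of $\mathbb R^k$ such that*
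$$\pi(\theta)=\mathcal A\big(f_\theta(x_1'),\dots,f_\theta(x_k')\big)$$
*has the following properties for every $m\ge m_0$.*

1. *The map $\pi$ sends $\Theta^*(m)$ onto $S$ and has a continuous right inverse.*
2. *The padding map $\Theta^*(m)\to\Theta^*(m+m_0)$ is homotopic to $\iota\circ\pi$, where $\iota:S\to\Theta^*(m+m_0)$ is a continuous right inverse of $\pi$.*

By (1), each homology group $H_i(S)$ is a direct summand of $H_i(\Theta^*(m))$. By (2), the image of $H_i(\Theta^*(m))$ in $H_i(\Theta^*(m+m_0))$ is isomorphic to $H_i(S)$.

Every finite simplicial complex is an admissible $S$: impose $\sum_az_a=1$, and $\prod_{a\in I}z_a=0$ for each non-face $I$. Compact semialgebraic sets are triangulable, so all nonempty ones occur up to homeomorphism.

**Corollary 4.** *Fix $L=3$, $d=2$ and a rational $\beta>0$. For rational data:*

1. *It is $\exists\mathbb R$-hard to decide whether a network of some width has loss at most a given rational number.*
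2. *It is PSPACE-hard to decide whether two given rational global minimizers, padded to some width, are joined by a path of global minimizers.*

## 3 Conclusion

With weight decay, width guarantees connected global minima at depth two and at no larger depth. At depth three, the homology of any finite complex can persist at all widths.

Theorems 1 and 2 hold on open sets of data, whereas Theorem 3 uses specially constructed datasets. We have not proved universality for generic data or for depths above three, and our proofs use that the biases are unpenalized.

# Appendix

## A Related Work

**Connectivity with regularization.** The closest positive result is that of Kim, Mishkin and Pilanci [14], who show that the two-layer optimal set becomes connected as the width grows. Other results for shallow networks bound the barriers [9, 3], count favorable activation regions [5], or treat other norms [22]. Sums of independent deep subnetworks also have favorable landscapes [12], but this does not cover fully connected networks.

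Two of our tools appear in the two-layer literature. Eshima and Yamada [7] read off an optimal set from the equality cases of the AM–GM and triangle inequalities. Square-root paths through unused neurons are used in [14, 7].

**Deep networks.** Without regularization, connectivity follows from a wide layer and an invertible piecewise linear activation, under conditions on the other widths [19]. Approximate connectivity follows from dropout stability [15]. With weight decay, the origin is a local minimum of deep linear networks, and it can tie with a nonzero minimum at a critical coefficient [23]. Theorem 1 needs no such tuning.

**Universality and norm bounds.** Theorem 3 is a universality theorem in the tradition of Mnëv [16]. Training is known to be $\exists\mathbb R$-complete when the architecture is prescribed [2, 4]. Those reductions limit the number of neurons, whereas ours obtains its rigidity from weight decay. As in [4], we use collinear data points to pin down affine pieces.

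Our lower bound combines the path norm [18, 17] and the total variation of the slope [20] with a piecewise linear form of Kato's inequality [13, 6], which we prove below.

## B Proofs for main

### B.1 Proofs for Subsection 2.1

The following lemma turns the regularized problem into an interpolation problem. It is used for all three theorems. Put $\gamma=2/L$.

**Lemma 5.** *Let $r\in\mathbb R^n$ be such that $q(\theta)=\langle r,f_\theta(X)\rangle$ satisfies $|q|\le P$ at every width. Let $\hat Y\in\mathbb R^n$ have $\nu=\langle r,\hat Y\rangle>0$, and suppose*
$$Y=\hat Y+\beta\nu^{\gamma-1}r,\qquad 2\beta L\|r\|^2\nu^{\gamma-2}\le1 .$$
*Put $\mathcal L_0=\frac12\|Y-\hat Y\|^2+\frac{\beta L}2\nu^\gamma$. Then*
$$\mathcal L(\theta)-\mathcal L_0\ge\tfrac14\|f_\theta(X)-\hat Y\|^2+\tfrac{\beta L}2\big(P^\gamma-|q|^\gamma\big)\ge0. \tag{1}$$
*Moreover, $\mathcal L(\theta)=\mathcal L_0$ if and only if $f_\theta(X)=\hat Y$ and $\|W_\ell\|_F=\nu^{1/L}$ for all $\ell$.*

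*Proof.* Expanding the square and using $\sum_\ell\|W_\ell\|_F^2\ge LP^\gamma$ gives
$$\mathcal L-\mathcal L_0\ge\tfrac12\|f_\theta(X)-\hat Y\|^2-\beta\nu^{\gamma-1}(q-\nu)+\tfrac{\beta L}2(P^\gamma-\nu^\gamma).$$
Every real $u$ satisfies $|u|^\gamma\ge1+\gamma(u-1)-(u-1)^2$. For $u\le0$ the right side is negative. For $u>0$, multiply $u^{\gamma-1}\ge1+(\gamma-1)(u-1)$ by $u$. Taking $u=q/\nu$ and using $|q-\nu|\le\|r\|\,\|f_\theta(X)-\hat Y\|$ gives (1).

If $\mathcal L=\mathcal L_0$, then $f_\theta(X)=\hat Y$, $P=\nu$, and AM–GM is an equality. The converse follows by substitution. ∎

Suppose instead that $Y$ is given and $\langle r,Y\rangle>0$. For small $\beta$, the equation $\nu+\beta\nu^{\gamma-1}\|r\|^2=\langle r,Y\rangle$ has a solution $\nu=\langle r,Y\rangle-O(\beta)$. The lemma then applies with $\hat Y=Y-\beta\nu^{\gamma-1}r$. This vector is independent of $m$ and tends to $Y$ as $\beta\to0$.

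For Theorem 1, define the outward slopes of each layer by
$$A_\ell=\frac{h_\ell(x_1)-h_\ell(x_2)}{x_2-x_1},\qquad B_\ell=\frac{h_\ell(x_n)-h_\ell(x_{n-1})}{x_n-x_{n-1}},$$
and choose $r$ so that $q=A_L+B_L$. Let
$$\Phi_\ell(\theta)=\|A_\ell+B_\ell\|-\max(\|A_\ell\|,\|B_\ell\|).$$

**Lemma 6.** *Every network satisfies $|q|\le P$. If $\Phi_\ell(\theta)=0$ for some hidden layer $\ell$, then*
$$P^2\ge q^2+\tfrac12\min(|A_L|,|B_L|)^2. \tag{2}$$

*Proof.* Consider the norm $M(a,b)=\max(|a|,|b|,|a+b|)$. The largest of these three numbers is the sum of the other two, so
$$a^2+b^2+(a+b)^2\le2M(a,b)^2. \tag{3}$$
Also $M(ta,t'b)\le M(a,b)$ for $t,t'\in[0,1]$, by convexity and inspection of the four corners. The ReLU multiplies each difference quotient by a number in $[0,1]$, so it does not increase $M$.

Put $S_\ell^2=\sum_jM(A_{\ell j},B_{\ell j})^2$ and $T_\ell=\max(\|A_\ell\|,\|B_\ell\|,\|A_\ell+B_\ell\|)$. Applying Cauchy–Schwarz to each row of $W_\ell$ gives
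$$T_\ell\le S_\ell\le\|W_\ell\|_FT_{\ell-1},\qquad T_0=1.$$
Hence $|q|\le T_L\le P$.

If $\Phi_\ell=0$, summing (3) over the neurons gives
$$2T_\ell^2+\min(\|A_\ell\|,\|B_\ell\|)^2\le2S_\ell^2\le2\prod_{i\le\ell}\|W_i\|_F^2 .$$
With $C=\prod_{i>\ell}\|W_i\|_F$ we have $|q|\le CT_\ell$, $|A_L|\le C\|A_\ell\|$ and $|B_L|\le C\|B_\ell\|$. Multiplying by $C^2$ proves (2). ∎

**Proof of Theorem 1.** For small $\beta$, Lemma 5 applies and $\hat Y$ satisfies the same strict slope inequalities as $Y$. The piecewise linear interpolant of $\hat Y$ can be written as
$$F(x)=\min F+\sum_{j}\mu_j\,\sigma(\pm(x-\tau_j)),\qquad \mu_j>0,\quad \sum_j\mu_j=\nu,\quad \tau_j\in[x_2,x_{n-1}].$$
At most $n-1$ terms are needed, since only the kink at the minimum may have to be split in two.

Define $\theta^{(k)}$ as follows.

- Each hidden layer before $k$ carries $x-x_1$ in one neuron.
- Layer $k$ has the neurons $\sqrt{\mu_j/\nu}\,\sigma(\pm(x-\tau_j))$.
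- Layer $k+1$ sums them with weights $\sqrt{\mu_j/\nu}$, and later layers pass on this nonnegative sum.

All weight matrices have norm one. Multiply each by $\nu^{1/L}$ and adjust the biases so that the output is $F$ on $[x_1,x_n]$. By Lemma 5, the result is a global minimizer.

For $\ell<k$ we have $A_\ell=-B_\ell\ne0$, so $\Phi_\ell(\theta^{(k)})<0$. For $\ell\ge k$ both vectors are nonzero and entrywise nonnegative, so $\Phi_\ell(\theta^{(k)})>0$. Every path from $\theta^{(k)}$ to $\theta^{(k')}$ with $k<k'$ therefore contains a point $\theta$ with $\Phi_k(\theta)=0$.

Suppose this point violates the claimed bound. Then (1) gives $f_\theta(X)=Y+O(\sqrt\beta)$, uniformly in $m$. By (1) and (2),
$$\frac{\mathcal L(\theta)-\mathcal L_0}\beta\ge\frac L2\nu_0^{2/L}\Big[(1+\kappa^2/2)^{1/L}-1\Big]-o(1)\ge\frac{\nu_0^{2/L}}2\log(1+\kappa^2/2)-o(1).$$
Since $\kappa\le1/2$, the right side is at least $\frac{15}{64}\kappa^2\nu_0^{2/L}-o(1)$. This is a contradiction for small $\beta$. ∎

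### B.2 Proofs for Subsection 2.2.1

**Proof of Theorem 2.** Put $\rho_\ell=(h_\ell(x_3)-h_\ell(x_2))/(x_3-x_2)$ and $q=\rho_L$. Then
$$\|\rho_\ell\|\le\|W_\ell\rho_{\ell-1}\|\le\|W_\ell\|_F\|\rho_{\ell-1}\|, \tag{4}$$
so $|q|\le P$. For small $\beta$, Lemma 5 applies and the slopes $\hat s_i$ of $\hat Y$ satisfy the hypotheses of the theorem. Dividing $W_\ell$ by $\nu^{1/L}$, $b_\ell$ by $\nu^{\ell/L}$ and $\hat Y$ by $\nu$, we may assume $\hat s_2=1$. Then $\Theta^*(m)$ consists of the interpolators of $\hat Y$ whose weight matrices all have norm one.

For such a network, (4) holds with equality. Hence $W_\ell=\rho_\ell\rho_{\ell-1}^\top$, and each hidden neuron with $\rho_{\ell j}\neq0$ has a nonnegative preactivation at $x_2$ and at $x_3$. The scalars $v_\ell=\rho_\ell^\top h_\ell$ satisfy
$$v_\ell=\sum_j\rho_{\ell j}\,\sigma(\rho_{\ell j}v_{\ell-1}+b_{\ell j}),\qquad f_\theta=v_{L-1}+b_L .$$
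Each summand is nondecreasing in $v_{\ell-1}$. Those with $\rho_{\ell j}>0$ stay active to the right of $x_3$, and those with $\rho_{\ell j}<0$ stay active to the left of $x_2$. With $p_\ell=\sum_j\sigma(\rho_{\ell j})^2$ we obtain
$$\prod_{\ell<L}p_\ell\le\hat s_3,\qquad\prod_{\ell<L}(1-p_\ell)\le\hat s_1 .$$
If all $p_\ell$ were equal, these bounds would give $1\le\hat s_1^{1/(L-1)}+\hat s_3^{1/(L-1)}$, which is false. So $\theta\mapsto(p-\min p)/(\max p-\min p)$ is a continuous map into
$$Z=\{p\in[0,1]^{L-1}:\min p=0,\ \max p=1\}.$$
The set $Z$ is homeomorphic to the unit sphere of the norm $\max p-\min p$ on $\mathbb R^{L-1}/\mathbb R\mathbf 1$, and hence to $\mathbb S^{L-3}$.

For the right inverse, take $p\in Z$ and set $\rho_\ell=(\sqrt{p_\ell},-\sqrt{1-p_\ell},0,\dots,0)$. Choose the biases, continuously in $p$, so that the network starts from $x-x_2+\hat y_2$ and applies the maps
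$$v\mapsto p_\ell\max(v,\hat y_1)+(1-p_\ell)\min(v,\hat y_4),\qquad \ell=1,\dots,L-1.$$
Each map fixes $[\hat y_1,\hat y_4]$, and has slope $p_\ell$ above this interval and $1-p_\ell$ below it. Since $p\in Z$, their composition clips to $[\hat y_1,\hat y_4]$. It interpolates $\hat Y$ because $0<\hat s_1,\hat s_3<1$. ∎

### B.3 Proofs for Subsection 2.2.2

We first find nine data points that force all optimal networks into a common form. We then add points that impose the inequalities defining $S$.

#### A seminorm that the ReLU does not increase

Let $u_1=(1,0)$, $u_2=(-\frac35,\frac45)$ and $u_0=-u_1-u_2$. Then $\|u_1\|=\|u_2\|=1>\|u_0\|$, and all pairwise inner products are negative. We describe inputs by the coordinates $(s,t)=(u_1^\top x,\,u_2^\top x)$.

*Arm $i$* is the ray $\{\tau u_i:\tau\ge0\}$ together with an *end* at $\tau=\infty$. Slopes are taken with respect to $\tau$, and values at the ends are limits.

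Let $g$ be continuous and piecewise linear on the three arms, with finitely many pieces. Its *charge* $Q_g(p)$ at a finite point $p$ is minus the sum of the slopes leaving $p$. Its charge at an end is its final slope on that arm. We call $p$ a *source* if $Q_g(p)>0$ and a *sink* if $Q_g(p)<0$. The charges sum to zero, so
$$N(g)=\sum_pQ_g(p)_+=\frac12\sum_p|Q_g(p)|$$
is a seminorm.

**Lemma 7.** *If $g(p)>0$, then $Q_{\sigma(g)}(p)=Q_g(p)$. Otherwise $Q_{\sigma(g)}(p)\le0$. Hence $N(\sigma(g))\le N(g)$, with equality if and only if $g>0$ at all sources of $g$.*

*Proof.* If $g(p)>0$, then $\sigma(g)=g$ near $p$. Otherwise $\sigma(g)$ has a minimum at $p$ when $p$ is finite, and vanishes near $p$ when $p$ is an end. ∎

An affine function has charges only at the ends. Therefore
$$N(w^\top x+b)=\max_i|w^\top u_i|\le\|w\|,$$
with equality only if $w$ is a multiple of $u_1$ or $u_2$.

#### Nine anchor points

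For a parameter $D>1$, define the following inputs, target values $\hat y$ and weights $R$.

| input | $0$ | $u_1$ | $(D{+}6)u_1$ | $(D{+}7)u_1$ | $u_2$ | $Du_2$ | $(D{+}2)u_2$ | $(D{+}6)u_2$ | $(D{+}7)u_2$ |
|---|---|---|---|---|---|---|---|---|---|
| $\hat y$ | $0$ | $0$ | $2$ | $5/2$ | $0$ | $-3/5$ | $-4/5$ | $-1/5$ | $1/5$ |
| $R$ | $1/2$ | $0$ | $0$ | $1$ | $1$ | $1$ | $0$ | $0$ | $1$ |

Extend $R$ linearly between consecutive anchors and constantly beyond them, so that $R=1/2$ on arm 0. Summation by parts gives
$$q(f):=\sum_pR(p)Q_f(p)=\int R'f',$$
where the integral runs over the three arms. Thus $q$ is a linear function of the nine anchor values. At the targets it equals $\frac12+\frac1{10}+\frac25=1$.

Write $w_i$ for the rows of $W_1$, $\omega=W_3^\top$, and $\tilde h_{2j}$ for the second-layer preactivations. By $0\le R\le1$, Lemma 7 and Cauchy–Schwarz,
$$\begin{aligned}|q(f_\theta)|\le N(f_\theta)&\le\sum_j|\omega_j|N(h_{2j})\le\sum_j|\omega_j|N(\tilde h_{2j})\\&\le\sum_{j,i}|\omega_j||W_{2,ji}|N(h_{1i})\le\sum_{j,i}|\omega_j||W_{2,ji}|\|w_i\|\le P .\end{aligned}\tag{5}$$
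Call a network *normalized* if its three weight matrices have norm one.

**Lemma 8.** *A normalized network that fits the anchors has the form*
$$W_1=\rho u_1^\top+\rho'u_2^\top,\qquad W_2=\omega\rho^\top+\omega'\rho'^\top,\qquad W_3=\omega^\top. \tag{6}$$
*Here $\rho,\rho'\ge0$ have disjoint supports and squared norm $1/2$, and $|\omega_j'|=\omega_j$ for all $j$.*

*The functions $G(s)=\rho^\top h_1$ and $H(t)=\rho'^\top h_1$ are convex and vanish on $(-\infty,1]$, and $H$ has slope $1/2$ on $[D,\infty)$. There is a convex nondecreasing $\psi$, vanishing on $(-\infty,4]$, such that with $t^*=2D+13$,*
$$f_\theta(s,t)=\psi\big(G(s)+H(t)\big)+\tfrac15\big(G(s)-H(t)\big)\qquad\text{for }t\le D+2, \tag{7}$$
$$f_\theta(s,t^*)=f_\theta(0,t^*)+\tfrac45G(s)\qquad\text{for }s\le D+7. \tag{8}$$

*Proof.* All inequalities in (5) are equalities. The last one gives $|W_{2,ji}|=|\omega_j|\|w_i\|$. Neurons with $w_i=0$ or $\omega_j=0$ therefore contribute nothing, and we ignore them. We can write
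$$f=b_3+\sum_j\chi_j\omega_j^2\,\sigma(g_j),\qquad g_j=\sum_i\chi_{ji}\|w_i\|^2\phi_i-c_j,\qquad\phi_i=\sigma(\hat w_i^\top x-\tau_i),$$
with signs $\chi_j,\chi_{ji}\in\{\pm1\}$ and $\hat w_i\in\{\pm u_1,\pm u_2\}$.

The other equalities say three things. Charges never cancel in either sum. Each $g_j$ is positive at its sources. The sources of $f$ lie in $\{R=1\}$ and its sinks lie in $\{R=0\}$. Two rules follow.

**(A)** The sources of $\chi_j\sigma(g_j)$ lie in $\{R=1\}$, and its sinks lie in $\{R=0\}$.

**(B)** If $p$ is a source of $\chi_{ji}\phi_i$, then $g_j(p)>0$. Moreover, $R(p)=1$ if $\chi_j=1$, and $R(p)=0$ if $\chi_j=-1$.

*Step 1: the first layer.* Suppose some $\phi_i$ has nonzero charge at a point $p$ of arm 0. Since $R(p)=1/2$, rule (B) makes $p$ a sink of $\chi_{ji}\phi_i$ for every $j$. So $\chi_{ji}$ does not depend on $j$. This common function $\chi_{ji}\phi_i$ has a source somewhere, so (B) shows that all $\chi_j$ are equal.

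By (A), $\sigma(g_j)$ has no charge on arm 0 and is therefore constant there. But $g_j$ has a sink at $p$, so Lemma 7 forces $g_j(p)\le0$. Hence $\sigma(g_j(0))=0$ for all $j$, and $f-f(0)$ does not change sign. This contradicts the targets.

So no $\phi_i$ has charge on arm 0. Each $\phi_i$ is then $\sigma(s-\tau_i)$ or $\sigma(t-\tau_i)$ with $\tau_i>0$. Both kinds occur, since $f$ is nonconstant on arms 1 and 2. Neurons of the same kind share a source at the end of their arm, where charges cannot cancel. Consequently
$$g_j=\chi_j^G\,G(s)+\chi_j^H\,H(t)-c_j,$$
where $G$ and $H$ are the sums of $\|w_i\|^2\phi_i$ over the two kinds.

*Step 2: the signs.* By (B) at the ends of arms 1 and 2, either of $\chi_j^G=1$ and $\chi_j^H=1$ implies $\chi_j=1$.

Suppose $\chi_j^G=-1$ for some $j$. Since $f((D+6)u_1)\ne f(0)$, the function $G$ has a kink before $D+6$, where $R<1$. Rule (B) gives $\chi_j=-1$, and hence $\chi_j^H=-1$. Then (B) gives $R=0$ at the kinks of $H$. Any neuron $j'$ with $\chi^G_{j'}=1$ has $\chi_{j'}=1$, so (B) now forces $\chi_{j'}^H=1$.

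In this case every neuron has three equal signs. Then $f$ is a nondecreasing function of $G+H$, so $f\ge f(0)$, which contradicts the targets. Thus $\chi_j^G=\chi_j=1$ for all $j$. The same contradiction shows that some neuron has $\chi_j^H=-1$.

*Step 3: the kinks.* Take a neuron with $\chi_j^H=-1$. By (B), it is positive at every kink of $H$, and $R=1$ at these kinks. It switches off farther along arm 2, at a point of $[D+2,D+6]$ by (A). So all kinks of $H$ lie in $[1,D]$, and
$$H(D+2)\le-c_j\le H(D+6).$$
This neuron is positive on all of arm 1, so (A) places the kinks of $G$ in $[1,D+6]$.

Now take a neuron with $\chi_j^H=1$. It is convex along arms 1 and 2. By (A), it is constant on $[0,D+2]$ in arm 2 and affine beyond $D+6$ on both arms. Hence
$$H(D+2)\le c_j\le\min\{G(D+6),H(D+6)\}.$$

*Step 4: the masses.* The target slope on $[D+6,D+7]$ in arm 1 shows that $G$ has final slope $1/2$. The final slopes of $G$ and $H$ sum to one, so the same holds for $H$. The corresponding slope $2/5$ in arm 2 shows that the neurons with $\chi_j^H=1$ have total mass $\sum\omega_j^2=4/5$. The others have mass $1/5$.

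Set $\omega'_j=\chi_j^H\omega_j$ and $\psi(v)=\sum_{j:\chi_j^H=1}\omega_j^2\sigma(v-c_j)$. This gives (6). For $t\le D+2$, all neurons with $\chi_j^H=-1$ are active, and $f(0)=0$ gives (7). The target at $(D+2)u_2$ then gives $H(D+2)=4$. So $\psi$ vanishes up to $4$, and $H(D+6)=6$.

Finally, for $s\le D+7$ we have $G(s)\le(D+7)/2=H(t^*)-6$. At $(s,t^*)$ the neurons with $\chi^H_j=1$ are therefore active and the others vanish, which gives (8). ∎

#### A normal form for the constraints

By (7), a data point forces the graph of $\psi$ through a point whose position depends on $G$ and $H$. We now express $S$ by conditions of this kind.

For an integer $J$ and $1\le j\le J$, put
$$\bar v_j=5+\frac j{2J},\qquad\bar y_j=\frac{(\bar v_j-4)^2}5,\qquad\lambda_j=\frac{2(\bar v_j-4)}5,\qquad\eta_j=\frac1{5\lambda_j}\in\Big[\frac13,\frac12\Big).$$
Let $z\in[0,1]^K$ be a vector of variables. A *probe* in group $j$ is a triple $(a,b,o)$ consisting of two indices and a real offset. Its coordinates are
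$$U=(1+\eta_j)z_a+(1-\eta_j)z_b,\qquad V=o+\eta_j(z_b-z_a).$$
A *probe system* consists of the following conditions.

- Some variables are fixed to constants.
- Each group $j<J$ has three probes, whose consecutive offsets increase by at least $100J$. They must satisfy
$$\frac{U_2-U_1}{V_2-V_1}\ge\frac{U_3-U_2}{V_3-V_2}. \tag{9}$$
- Group $J$ has three probes $(a,a,o)$ with $z_a$ fixed to $1/3$ and $o=-100J,\,0,\,100J$. These have $U=2/3$. The group may also have *extra* probes with offset $0$, each required to satisfy $U=2/3$.

**Lemma 9.** *Let $S\subset[0,1]^k$, possibly empty, be defined by finitely many non-strict polynomial inequalities. Some probe system has as its solution set the graph of a polynomial map $S\to[0,1]^{K-k}$.*

*Proof.* We build four operations. The number of groups each one uses does not depend on its numerical coefficients, so $J$ can be determined before those coefficients are chosen.

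*Reflection.* Since $\eta_J=1/3$, an extra probe imposes $z_a=(1-z_b)/2$. We write $\bar z_b$ for this variable.

*Convex combination.* For $0<\zeta<1$ and large $h$, take the probes $(a,a,-(1-\zeta)h)$, $(c,c,0)$ and $(b,b,\zeta h)$. Then (9) reads $z_c\ge\zeta z_a+(1-\zeta)z_b$. The same condition on the reflected variables gives the reverse inequality. Iterating produces any convex combination with positive weights.

*Affine forms.* Suppose $|c_0|,\dots,|c_l|<1/(8l)$. Then $\frac12+c_0+\sum_{a=1}^lc_az_a$ is a convex combination with the following positive weights: $\frac1{8l}+c_a$ on $z_a$, $\frac1{4l}$ on $\bar z_a$, $\frac38+c_0$ on the constant $1$, and the remainder on the constant $0$. We can thus introduce it as a variable. Fixing that variable to $1/2$ imposes any affine equation, after rescaling the equation.

*Products.* Let $h=100J$ and $\delta=1/100$. We arrange three probes with offsets $-h,0,h$ whose coordinates $(U,V)$ are
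$$(1\mp\delta z_a,\,-h),\qquad(1,0),\qquad\big(1\pm\delta(z_a+\delta z_c/h),\ h+\delta z_b\big).$$
The two variables feeding each probe must be $\frac12\big[U+(V-o)(1-1/\eta_j)\big]$ and $\frac12\big[U+(V-o)(1+1/\eta_j)\big]$. These equal $1/2$ plus linear forms in $z_a,z_b,z_c$ with coefficients at most $2\delta$ in absolute value, so the previous operation supplies them. Condition (9) becomes $\pm z_az_b\ge\pm z_c$. Using both signs imposes $z_c=z_az_b$.

Now introduce variables for the monomials defining $S$ by repeated products. Each defining inequality becomes $\mathsf a(z)\ge0$ for an affine form $\mathsf a$, which we rescale so that $|\mathsf a|\le1$ on the cube. Impose it by setting a new variable in $[0,1]$ equal to $\mathsf a(z)$. All new variables are polynomials in the first $k$, and they lie in $[0,1]$ over $S$. ∎

#### The dataset

Fix this probe system, number its probes $1,\dots,n_{\rm p}$, and let $\varepsilon>0$ be small. We introduce *corners* $e$, each with a height $v_e$ and an assigned variable.

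- Variable $a$ has a *low* corner of height $a/(K+1)\in(0,1)$.
- The $i$th probe, say $(a,b,o)$ in group $j$, has two *high* corners $e,e'$, assigned to $a$ and $b$, with
$$v_e=\frac52+\frac i{5Jn_{\rm p}}+\varepsilon o,\qquad v_{e'}=\bar v_j-\frac52-\frac i{5Jn_{\rm p}} .$$

For small $\varepsilon$ the heights are distinct, with gaps bounded below, and the high ones lie in $(2,3)$. We take $\varepsilon$ small enough that $v_e+\varepsilon$ stays in $(0,1)$ or $(2,3)$, respectively.

Let $E$ be the number of corners and $\Delta=1/(2E+2)$. Define a convex function $\Gamma$ that vanishes up to $2$ and has slope $\Delta$ immediately afterwards. Its slope increases by $\Delta$ at each point $p_e$ with $\Gamma(p_e)=v_e$, so its final slope is $1/2$. Define $D$ by $\Gamma(D)=3$.

The *window* of $e$ is the open interval of radius $2\varepsilon/\Delta$ around $p_e$. For small $\varepsilon$, the windows have disjoint closures inside $(2,D)$. At $p_e$, the chord of $\Gamma$ across the window lies exactly $\varepsilon$ above $\Gamma$.

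Remove the windows from $[0,D+7]$ and cut what remains at $2$ and at $D+2$. Let $\Pi$ consist of the endpoints and midpoints of the resulting intervals. The dataset $(X,\hat Y)$ consists of the nine anchors and the following points.

| role | input $(s,t)$ | target |
|---|---|---|
| pin $G$, for $p\in\Pi$ | $(p,t^*)$ | $\frac45(\Gamma(p)+\Gamma(t^*)-5)-1$ |
| pin $H$, for $p\in\Pi$ with $p\le D+2$ | $(0,p)$ | $-\Gamma(p)/5$ |
| copy, for $e,e'$ with the same variable and at least one low ($e=e'$ allowed) | $(p_e,p_{e'})$ | $(v_e-v_{e'})/5$ |
| constant $z_a=c$, with low corner $e$ | $(0,p_e)$ | $-(v_e+\varepsilon c)/5$ |
| probe $(a,b,o)$ in group $j$, with corners $e,e'$ | $(p_e,p_{e'})$ | $\bar y_j+\varepsilon\lambda_jo+(v_e-v_{e'})/5$ |

**Lemma 10.** *For small $\varepsilon$ the following hold.*

1. *Each normalized interpolator of $\hat Y$, of any width, determines a solution $z$ of the probe system through $f_\theta(0,p_e)=-(v_e+\varepsilon z_a)/5$, where $e$ is the low corner of $a$. The values of $G$ and $H$ at all training inputs depend only on $z$.*
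2. *At some fixed width $m_0$, each solution $z$ arises from a normalized interpolator $\theta_z$ that depends continuously on $z$.*

*Proof.* (1) Apply Lemma 8. By (7) and (8), the pins give $G=\Gamma$ on $\Pi$ and $H=\Gamma$ on $\Pi\cap[0,D+2]$. A convex function that agrees with an affine function at three points agrees with it between them. So $G=H=\Gamma$ on $[0,D+7]$ outside the windows, and $H=\Gamma$ on $[D,\infty)$.

Inside a window, convexity places $G$ and $H$ between $\Gamma$ and its chord. Hence $G(p_e)$ and $H(p_e)$ lie in $[v_e,v_e+\varepsilon]$. At a copy point $G+H<4$, so $\psi$ vanishes in (7). The copy targets therefore give a single $z\in[0,1]^K$ with
$$G(p_e)=H(p_e)=v_e+\varepsilon z_a\quad\text{whenever $e$ is assigned to $a$.}$$
This determines $G$ and $H$ at all training inputs. The constant conditions follow from (7).

For a probe in group $j$, equation (7) says that the graph of $\psi$ contains the point
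$$\big(\bar v_j+\varepsilon(U+V),\ \bar y_j+\varepsilon\lambda_jV\big). \tag{10}$$
Its height is positive for small $\varepsilon$. On positive heights $\psi$ has a concave inverse, so within each group $U$ is a concave function of $V$. This gives (9). In group $J$, this concave function equals $2/3$ at $V=-100J,0,100J$, and hence on the whole interval between. The extra probes have $|V|<1$, so they satisfy $U=2/3$.

(2) In each window assigned to $a$, replace $\Gamma$ by $(1-z_a)\Gamma+z_a\cdot(\text{chord})$. Call the resulting convex function $\Gamma_z$.

Let $\psi_z$ interpolate linearly between $(4,0)$, the points (10) of the three non-extra probes in each group, and $(6,4/5)$. Extend it with slope $0$ on the left and slope $4/5$ on the right. We check that $\psi_z$ is convex.

- Within group $j$, consecutive probes differ by at most $2$ in $U$ and by at least $99J$ in $V$. So both slopes are within $1/(20J)$ of $\lambda_j$. They are in nondecreasing order by (9), and they are equal in group $J$.
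- As $\varepsilon\to0$, the slope between groups $j$ and $j+1$ tends, uniformly in $z$, to $(\lambda_j+\lambda_{j+1})/2$. This value is at distance $1/(10J)$ from both $\lambda_j$ and $\lambda_{j+1}$.
- The first and last segments have slopes tending to $\lambda_1/2$ and $7/10$, while $\lambda_J=3/5$.

So $\psi_z$ is convex for small $\varepsilon$. Its graph also contains the points of the extra probes, since they have $U=2/3$. Substitution now shows that
$$f_z(s,t)=\psi_z\big(\Gamma_z(s)+\Gamma_z(t)\big)+\tfrac15\sigma\big(\Gamma_z(s)-\Gamma_z(t)+5\big)-1$$
fits every target.

The functions $\Gamma_z$ and $\psi_z$ are nonnegative combinations of a fixed number of ReLUs, with total coefficients $1/2$ and $4/5$. Their coefficients and kink positions are continuous in $z$. Take the square roots of the coefficients of $\Gamma_z$ as the entries of $\rho$ and $\rho'$. Take the square roots of the coefficients of $\psi_z$, together with $\sqrt{1/5}$, as the entries of $\omega$. Obtain $\omega'$ by changing the sign of this last entry. Then (6), with the corresponding biases, defines $\theta_z$. ∎

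**Proof of Theorem 3.** Let $r$ represent $q$ on the anchors and vanish on the other data points. Multiplying all inputs, targets and biases by $\Lambda>0$ preserves interpolation and the weights, and replaces $r$ by $r/\Lambda$. Choose $\Lambda$ with $\Lambda^2\ge6\beta\|r\|^2$, and use the training set
$$\big(\Lambda X,\ \Lambda\hat Y+\beta r/\Lambda\big).$$
By (5), Lemma 5 applies with $\nu=1$. For $m\ge m_0$, Lemma 10(2) shows that its bound is attained. After undoing the scaling, $\Theta^*(m)$ is therefore the set of normalized interpolators of $\hat Y$.

Let $\pi(\theta)=(z_1,\dots,z_k)$, with $z$ as in Lemma 10(1). This is an invertible affine function of $k$ test predictions. Lemmas 9 and 10 prove (1).

For (2), take $\theta\in\Theta^*(m)$ and its solution $z$. The vectors $\rho,\rho',\omega$ and $\omega'=2W_2\rho'$ in (6) are continuous in $\theta$. For $\xi\in[0,1]$, concatenate each of $\rho,\rho',b_1,\omega,\omega',b_2$ with its counterpart from $\theta_z$, using the factors $\sqrt{1-\xi}$ and $\sqrt\xi$. Interpolate $b_3$ linearly, and define the weight matrices by (6). The resulting network has width $m+m_0$ and is normalized.

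Its functions $G$ and $H$ are convex combinations of those of $\theta$ and $\theta_z$. So is its outer function
$$(G,H)\mapsto b_3+\sum_j\omega_j\,\sigma(\omega_jG+\omega_j'H+b_{2j}).$$
At each training input, $\theta$ and $\theta_z$ have the same pair $(G,H)$ by Lemma 10(1), and both outer functions map this pair to the target. The combined network is thus an interpolator for every $\xi$. This is a homotopy from the padding map to $\iota\circ\pi$, where $\iota$ places $\theta_z$ in the new neurons. ∎

**Proof of Corollary 4.** For rational polynomials of bounded degree, the construction takes polynomial time. Indeed, the probe system has polynomial size and rational coefficients of polynomial length. All requirements on $\varepsilon$ hold once $\varepsilon\max|o|$ is below a fixed inverse polynomial in $K+n_{\rm p}$, and $\Lambda$ can be taken to be an integer.

(1) It is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$ [1]. An affine change of variables turns its solution set into a set $S\subset[0,1]^k$. By Lemmas 5, 9 and 10, some network has loss at most the rational number $\mathcal L_0$ if and only if $S\ne\emptyset$.

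(2) It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-bit flips through satisfying assignments [11]. Discard tautological clauses. For each remaining clause, require that the product of $1-z_a$ over its positive literals and $z_a$ over its negative literals vanishes.

The resulting set $S$ is a union of faces of the cube. Its vertices are the satisfying assignments, and its edges are the allowed flips. By Theorem 3, two minimizers become connected at some width exactly when their images under $\pi$ are connected in $S$.

It remains to make the two minimizers rational. Each ReLU coefficient in $\Gamma_z$ and $f_z$ is a nonnegative rational $a/b=ab/b^2$. The binary expansion of $ab$ writes it as a sum of polynomially many rational squares. Splitting the neuron accordingly gives a rational minimizer that computes the same function. ∎
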